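\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tf}{\theta_{\mathrm{fix}}}
\newcommand{\ts}{\theta_{\mathrm{sw}}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Exact Self-Triggered Consensus with Quantized Communication or Sensing:
Sharp Local Rules and a Finite Average Bit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-integrator agents that trigger asynchronously and encode their states with relative accuracy $\eta\in(0,1)$ are considered, with no message loss or delay. Each agent keeps the product of its inter-event times and a bound on its own in-degree at most $\theta$. It is proved that exact exponential consensus is guaranteed for all such encoders and all fixed digraphs with a spanning tree if and only if $\theta<(1-\eta)/(1+\eta)$. For scalar states and switching digraphs with a uniformly joint spanning tree, the condition is $\theta\le(1-\sqrt\eta)/(1+\sqrt\eta)$. With a variable-length encoder, a long-run bit rate of $18$ times the in-degree bound suffices, without further knowledge of the network or the initial states. The second rule also stabilizes nonlinear networks that contract in a weighted $\ell_p$ norm, at a rate independent of their size and of $p$. With quantized sensing and a vanishing anchor, it gives the optimal $1/t$ residual for $\ell_p$-nonexpansive maps with a fixed point.
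\end{abstract}

\section{INTRODUCTION}

Consensus protocols let a group of agents agree by reacting only to their neighbors. With continuous and exact information, their convergence on fixed and switching directed graphs is well understood \cite{OM,Moreau}. A digital implementation must also decide when to sample and how many bits to spend on each sample. This paper asks whether every agent can make both decisions alone, without global information, and still reach exact consensus.

The timing of samples is the subject of event-triggered and self-triggered control \cite{DFJ,NGC,XW,LLJC}. Their precision is the subject of quantized control, where exact consensus is obtained by encoding the difference between the state and its last decoded value \cite{CBZ,LFXZ,LLWY,KSJ}. For synchronous updates on undirected graphs, the gain can be chosen independently of the spectral gap \cite{CBZ,ZYX}. For directed graphs, the gain in \cite{TU} shrinks with the spectral gap. The finite-rate schemes of \cite{LFXZ,LLWY} are tuned with global information. The recent scheme of \cite{PP} uses the network diameter, and that paper names the removal of global parameters as an open direction.

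Yi, Wei and Johansson \cite{YWJ} combined quantization with an asynchronous rule in which each agent uses only its in-degree. They proved convergence to a neighborhood of consensus on fixed digraphs with a spanning tree, for quantizers with bounded absolute error. They left logarithmic quantizers and stochastically switching topologies open.

Three difficulties stand between such a local rule and exact consensus. First, a relative coding error is driven by the motion of the agents, and a small-gain treatment of this loop brings in global constants. Second, a protocol that conserves the weighted average feeds back each agent's own decoded value, so a state can overshoot all the others. This defeats the usual convex hull argument for switching digraphs. Third, a logarithmic quantizer has infinitely many levels, so by itself it does not bound the bit rate.

We study a class of encoders with relative accuracy $\eta\in(0,1)$, which contains logarithmic quantization of differences and also an encoder using six bits per message on average. Agent $v_i$ knows a bound $l_i$ on its in-degree and waits at most $\theta/l_i$ between triggers. Messages are neither lost nor delayed. The main contribution is to determine exactly which $\theta$ guarantee consensus for all encoders, all triggering times and all networks of a given kind:
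\begin{center}
\begin{tabular}{lll}
\hline
Digraphs & States & Necessary and sufficient condition\\
\hline
fixed, with a spanning tree & scalar or Euclidean & $\theta<\tf:=(1-\eta)/(1+\eta)$\\
switching, with a uniformly joint spanning tree & scalar & $\theta\le\ts:=(1-\sqrt\eta)/(1+\sqrt\eta)$\\
\hline
\end{tabular}
\end{center}
For switching digraphs and planar states encoded with Euclidean relative accuracy $\eta$, no $\theta>0$ suffices. The scalar result gives exact exponential consensus at a long-run rate of $18l_i$ bits per unit time. The key step is to attach to each agent a small interval around its state, and to show that the endpoints of this interval satisfy a dissipation inequality for \emph{every} convex function.

The same inequality reaches beyond consensus. It shows that any network contracting in a weighted $\ell_p$ norm can be run under the same rule and bit rate, losing only an absolute constant in the guaranteed convergence rate. The general quantization schemes of \cite{MSL,MSLee} are synchronous and are tuned to the contraction factor. Classical deterministic asynchronous iterations, whose update model differs from ours, rely on maximum norms \cite{BT}, or on steps that vanish or shrink with the dimension \cite{CWY}. For quantized sensing and $\ell_p$-nonexpansive maps with a fixed point, we obtain the $1/t$ rate known for the exact synchronous Halpern iteration \cite{Halpern,SS}.

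Section \ref{sec2} contains the preliminaries and the single-agent inequalities. Sections \ref{sec3} and \ref{sec4} treat quantized communication and quantized sensing. Section \ref{sec5} gives examples, and Section \ref{sec6} concludes.

\section{PRELIMINARIES}\label{sec2}

Throughout, $\eta\in(0,1)$ is fixed, $s=\sqrt\eta$, and $a_+=\max\{a,0\}$. Note that $0<\ts<\tf<1$.

\subsection{Algebraic Graph Theory}

The agents are $v_1,\dots,v_n$. The weights $a_{ij}(t)\ge0$ are measurable, with $a_{ii}=0$, and $a_{ij}(t)>0$ means that there is a link from $v_j$ to $v_i$. The in-degree of $v_i$ is $\sum_ja_{ij}(t)$, and the Laplacian is given by $(L(t)x)_i=\sum_ja_{ij}(t)(x_i-x_j)$. A \emph{root} is an agent with a directed path to every other agent. A digraph \emph{has a spanning tree} if it has a root. A switching digraph has a \emph{uniformly joint spanning tree} if there are $\tau,\delta>0$ such that, for every $t\ge0$, the links with $\int_t^{t+\tau}a_{ij}\ge\delta$ form a digraph with a spanning tree. We write $d(x)=\max_{i,j}|x_i-x_j|$.

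We use the following standard facts about a fixed digraph with a spanning tree. No link enters the set $\mathcal R$ of roots from its complement $\mathcal F$. The kernels of $L$ and of its principal block $L_{\mathcal R}$ consist of the constant vectors. There is a unique $\xi$ with $\xi^\top L=0$ and $\sum_i\xi_i=1$, and it is positive on $\mathcal R$ and zero on $\mathcal F$. The principal block $L_{\mathcal F}$ has a nonnegative inverse.

\subsection{Encoders}

Let $x$ be a locally Lipschitz signal, with values in $\R$ or in a Euclidean space. Let $0=t_0<t_1<\cdots$ be triggering times tending to infinity. For $E^0\ge0$, define the \emph{error budget} $E$ by
\begin{equation}\label{budget}
E(0^-)=E^0,\qquad E(t_k)=\eta E(t_k^-),\qquad \dot E=|\dot x|\ \text{ between triggering times}.
\end{equation}

\begin{definition}\label{def}
A signal $\hat x$, constant on each $[t_k,t_{k+1})$, is an \emph{$\eta$-encoding} of $x$ if $|x(t_k)-\hat x(t_k)|\le E(t_k)$ for all $k$. An \emph{$\eta$-encoder} is a causal rule that produces an $\eta$-encoding from the samples of any signal, with $E^0$ determined by the initial data.
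\end{definition}

It follows that $|x-\hat x|\le E$ at all times. The basic example is
\begin{equation}\label{diff}
\hat x(t_k)=\hat x(t_k^-)+q\big(x(t_k)-\hat x(t_k^-)\big),\qquad |q(a)-a|\le\eta|a|\ \text{ for all }a,
\end{equation}
with $\hat x(0^-)$ arbitrary and $E^0=|x(0)-\hat x(0^-)|$. It covers logarithmic quantizers and deterministic contractive compressors. Since the budget remembers past motion, the class also contains the following variant of a zooming quantizer \cite{BL}.

\begin{lemma}\label{lem:code}
There is a scalar $\frac14$-encoder, initialized with arbitrary $\hat x(0^-)$ and $\sigma_0>0$, for which $E^0=\max\{\sigma_0,|x(0)-\hat x(0^-)|\}$ and the following holds. If $x$ stays in an interval of length $D$, then the first $K$ messages contain at most $6K+\log_4(\max\{E^0,D\}/\sigma_0)$ bits.
\end{lemma}

\begin{proof}
The sender and the receiver keep a scale $\sigma$, initially $\sigma_0$. At $t_k$ let $a=x(t_k)-\hat x(t_k^-)$, and let $m\ge0$ be the least integer with $|a|\le4^{m+1}\sigma$. The new scale is $\sigma'=4^{m-1}\sigma$. Divide $[-16\sigma',16\sigma']$ into $16$ equal cells, and add to $\hat x$ the midpoint of a cell containing $a$. The message consists of $m$ ones, a zero, and four bits naming the cell.

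The new error is at most $\sigma'$. If $m=0$ then $\sigma'=\sigma/4$, and otherwise $\sigma'<|a|/4$. By induction, $\sigma$ and $|x-\hat x|$ never exceed $E$. After the first message we have $|a|\le\sigma+D$, so $\sigma$ never exceeds $\max\{E^0,D\}$. Finally, a message has $m+5=6+\log_4(\sigma'/\sigma)$ bits, and the logarithms telescope.
\end{proof}

The bound is cumulative: a single message may be long. The encoder does not need to know $D$.

\subsection{A Single Agent}

Suppose that $\hat x$ is an $\eta$-encoding of $x$, that $w$ is locally bounded, and that
\begin{equation}\label{agent}
\dot x=l(w-\hat x),\qquad l>0,\qquad l(t_{k+1}-t_k)\le\theta\le\tf .
\end{equation}
Let $\nu(t',t)$ be the number of triggering times in $(t',t]$. Since $\nu(t',t)\ge l(t-t')/\theta-1$ and $\eta\le1-\theta\le e^{-\theta}$, we have
\begin{equation}\label{kernel}
\eta^{\nu(t',t)}\le e^{1-l(t-t')},\qquad
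E(t)\le e^{1-lt}E^0+\int_0^te^{1-l(t-t')}|\dot x(t')|\,dt'.
\end{equation}

Put $x_k=x(t_k)$ and $r_k=E(t_k)/s$, so that $r_0=sE^0$. Fix $k$ and $t\in(t_k,t_{k+1}]$, and write
\[
y=\hat x(t_k),\quad x'=x(t),\quad r'=sE(t^-),\quad \alpha=l(t-t_k),\quad \Delta=\textstyle\int|\dot x| .
\]
In this subsection, integrals without limits are over $[t_k,t]$. Then
\begin{equation}\label{step}
|y-x_k|\le sr_k,\qquad r'=\eta r_k+s\Delta,
\end{equation}
and $(x',r')=(x_{k+1},r_{k+1})$ when $t=t_{k+1}$. The next lemma is the main tool of the paper.

\begin{lemma}\label{lem:convex}
Let $x$ be scalar and $\theta\le\ts$.

(a) For a convex $\psi:\R\to\R$, put $\Psi(a,r)=\frac12[\psi(a+r)+\psi(a-r)]$. Then
\begin{equation}\label{convex}
\Psi(x',r')+\alpha\psi(y)\le\Psi(x_k,r_k)+l\textstyle\int\psi(w).
\end{equation}
Consequently, for all $t\ge0$,
\begin{equation}\label{convexsum}
\psi(x(t))+l\int_0^t\psi(\hat x)\le\Psi(x(0),sE^0)+l\int_0^t\psi(w).
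\end{equation}

(b) If a closed interval contains $[x_k-r_k,x_k+r_k]$ and almost all values of $w$ on $[t_k,t]$, then it contains $[x'-r',x'+r']$.

(c) If $x_k-r_k\ge0$ and $w\ge0$ on $[t_k,t)$, then
\[
x'-r'\ge s^{\alpha/\ts}(x_k-r_k)+(1-s)\,l\textstyle\int w .
\]
\end{lemma}

\begin{proof}
Let $P=l\int(w-y)_+$ and $N=l\int(y-w)_+$. Then $x'=x_k+P-N$ and $\Delta=P+N$.

(a) For affine $\psi$, \eqref{convex} is an equality. On a compact interval, a convex function is a uniform limit of affine functions plus nonnegative combinations of translates of $a\mapsto a_+$. This is the classical reduction for majorization \cite{HLP}. After translating the signals, it thus suffices to treat $\psi(a)=a_+$. As $a_+$ and $(-a)_+$ differ by a linear function, we may also negate all signals, and so assume $y\ge0$.

Now $\Psi(a,r)=\max\{0,a,(a+r)/2\}$. Let $S=\Psi(x_k,r_k)$. For $0\le\gamma\le1$,
\begin{equation}\label{gam}
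x_k+\gamma r_k=(1-\gamma)x_k+\gamma(x_k+r_k)\le(1+\gamma)S .
\end{equation}
Let $N_0=l\int\min\{(y-w)_+,y\}$. Then $l\int w_+-\alpha y=P-N_0$ and $N_0\le N$. By \eqref{step} and \eqref{gam},
\[
N_0\le\alpha y\le\ts(1+s)S=(1-s)S .
\]
We must show that each of $0$, $x'$ and $(x'+r')/2$ is at most $S+P-N_0$. The first bound follows from $N_0\le S$, and the second from $x_k\le S$ and $N_0\le N$. For the third,
\begin{align*}
x'+r'&=x_k+\eta r_k+(1+s)P-(1-s)N\\
&\le(1+\eta)S+(1+s)N_0+2(P-N_0)\le2(S+P-N_0),
\end{align*}
because $(1+s)N_0\le(1-\eta)S$. This proves \eqref{convex}. Summing over successive intervals and using $\psi(x')\le\Psi(x',r')$ gives \eqref{convexsum}.

(b) Apply \eqref{convex} to the distance from the interval.

(c) Let $z=x_k-r_k$. We have $0\le y\le z+(1+s)r_k$, $N\le\alpha y$ and $P-N=l\int w-\alpha y$. Hence
\begin{align*}
x'-r'&=z+(1-\eta)r_k+(1-s)(P-N)-2sN\\
&\ge z+(1-\eta)r_k-(1+s)\alpha y+(1-s)\,l\textstyle\int w\\
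&\ge\big(1-(1+s)\alpha\big)z+(1-s)\,l\textstyle\int w,
\end{align*}
since $(1+s)^2\alpha\le1-\eta$. With $\gamma=\alpha/\ts\in[0,1]$, the coefficient of $z$ is $1-\gamma+\gamma s\ge s^\gamma$.
\end{proof}

For the quadratic function alone, longer intervals and vector states are allowed.

\begin{lemma}\label{lem:quad}
Let $x$ be scalar or Euclidean and $\theta\le\tf$. For all $t\ge0$,
\begin{equation}\label{quad}
|x(t)|^2+\eta E(t)^2+\Big(1-\frac{\theta}{\tf}\Big)l\int_0^t|w-\hat x|^2
\le|x(0)|^2+\eta(E^0)^2+l\int_0^t\big(|w|^2-|\hat x|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Between triggering times,
\[
\tfrac{d}{dt}|x|^2=l\big(|w|^2-|y|^2-|w-y|^2\big)+2\langle x-y,\dot x\rangle .
\]
The last term is at most $2E\dot E$, whose integral is $2sr_k\Delta+\Delta^2$. By \eqref{step} and the Cauchy--Schwarz inequality,
\[
r'^2-r_k^2+2sr_k\Delta+\Delta^2=\frac{\Delta^2-\big((1-\eta)r_k-s\Delta\big)^2}{\tf}
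\le\frac{\theta}{\tf}\,l\int|w-y|^2 .
\]
Add these relations, sum over successive intervals, and use $r'^2\ge\eta E(t)^2$.
\end{proof}

\section{Self-Triggered Control with Quantized Communication}\label{sec3}

Each agent $v_i$ runs an $\eta$-encoder on its own state, with its own triggering times $0=t^i_0<t^i_1<\cdots$ and budget $E_i$. The control law is that of \cite{YWJ}, applied to the decoded values:
\begin{equation}\label{system}
\dot x_i(t)=\sum_ja_{ij}(t)\big(\hat x_j(t)-\hat x_i(t)\big).
\end{equation}
Agent $v_i$ knows a constant $l_i>0$ with $\sum_ja_{ij}(t)\le l_i$ for all $t$. At $t^i_k$ it chooses any next triggering time with
\begin{equation}\label{rule}
0<t^i_{k+1}-t^i_k\le\theta/l_i .
\end{equation}
We require $t^i_k\to\infty$, which an agent ensures by using any positive lower bound on its intervals. The trajectory is then obtained by integration and is unique. States are scalar unless stated otherwise.

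We assume that $v_i$ has received all past messages of $v_j$ whenever $a_{ij}(t)>0$. Under switching, this means that $v_i$ either keeps listening to $v_j$ or is sent the missed messages when the link appears. The cumulative number of bits on the link is no larger in the second case.

\subsection{Centralized Triggering}

We first show that the thresholds cannot be improved, even if all agents trigger together and periodically. We say that an agent is \emph{at rest} if $\hat x_i=x_i$, and that $v_i$ \emph{follows} $v_j$ if $a_{ij}=1$.

\begin{theorem}\label{thm:neg}
In each case below there are common periodic triggering times satisfying \eqref{rule}, an encoder of the form \eqref{diff}, and initial data with the stated behavior.

(a) If $\theta\ge\tf$, two agents joined by a fixed undirected link fail to reach consensus.

(b) If $\theta>\ts$, then $d(x(t))$ is unbounded for three agents on a periodically switching digraph with a uniformly joint spanning tree.

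(c) If the states lie in $\R^2$, the conclusion of (b) holds for every $\theta>0$, with $\lceil\pi/\arcsin\eta\rceil+2$ agents.
\end{theorem}

\begin{proof}
Since \eqref{rule} is an upper bound, we may decrease $\theta$. Take $l_i=1$, period $\theta$, and $q(a)=ga$ with $|1-g|\le\eta$. The samples of a mode $\dot z=-\mu\hat z$ obey $\hat z_k=(1-g)\hat z_{k-1}+gz_k$ and $z_{k+1}=z_k-\mu\theta\hat z_k$. The characteristic polynomial is
\[
\chi(\lambda)=(\lambda-1)(\lambda-1+g)+\mu\theta g\lambda .
\]

(a) Let $\theta=\tf$, $g=1+\eta$ and $a_{12}=a_{21}=1$. Solutions with $x_2=-x_1$ and $\hat x_2=-\hat x_1$ have $\mu=2$, and $\chi(-1)=0$. So one of them is nonzero and periodic.

(b) Let $\ts<\theta<1$ and $g=1-\eta$. For $\mu=1$ the roots of $\chi$ are not real, so every nonzero real mode changes sign. Hence there are $k\ge1$ and $\gamma>0$ with the following property. If all agents are at rest, and $v_i$ follows $v_j$ for $k$ periods with no other link present, then $x_i-x_j$ is multiplied by $-\gamma$.

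Keep $v_1$ at rest at $0$, and repeat a cycle of four such operations: $v_3$ follows $v_2$, $v_2$ follows $v_1$, $v_2$ follows $v_3$, and $v_3$ follows $v_1$. After each operation, remove all links for $K$ periods. This keeps $x$ fixed and multiplies $x-\hat x$ by $\eta^K$. As $K\to\infty$, the linear map describing one cycle converges to a map that preserves the rest states.

In this limit, the first two operations take $(x_2,x_3)=(a,-b)$ to $(x_3,x_2)=(a',-b')$, where
\[
\begin{pmatrix}a'\\b'\end{pmatrix}=B\begin{pmatrix}a\\b\end{pmatrix},\qquad
B=\begin{pmatrix}1+\gamma&\gamma\\\gamma&0\end{pmatrix}.
\]
The whole cycle acts as $B^2$, whose spectral radius exceeds $1$. By continuity, the cycle map has spectral radius above $1$ for a large finite $K$, so some solution $(x,\hat x)$ is unbounded. A bounded $x$ would give a bounded $\hat x$, so $x$ is unbounded, while $x_1=0$. The links used in one cycle have $v_1$ as a root.

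(c) Identify $\R^2$ with $\mathbb C$. Let $m=\lceil\pi/\arcsin\eta\rceil+1$, $\varphi=\pi/(m-1)$ and $g=e^{\mathrm i\varphi}\cos\varphi$. Then $|1-g|=\sin\varphi\le\eta$ and $g^{m-1}<0$. For $\mu=1$ the roots of $\chi$ are $1-\theta+O(\theta^2)$ and $1-g+O(\theta)$. Take $\theta$ so small that both lie in the open unit disc.

Number the agents $v_0,\dots,v_m$, and keep $v_0$ at rest at $0$. In the $j$-th period of a cycle, $1\le j\le m$, let only $v_j$ move, following $v_{j-1}$. Then let $v_1,\dots,v_{m-1}$ follow $v_m$ for $K$ periods. As $K\to\infty$, this second stage brings $v_1,\dots,v_m$ to rest at $x_m$.

If $v_1,\dots,v_m$ start at rest at $a$, the first stage gives $x_1-a=-\theta a$ and $x_j-a=\theta g(x_{j-1}-a)$ for $j\ge2$. Thus the limiting cycle map has the eigenvalue $1-g^{m-1}\theta^m>1$. We conclude as in (b), with $v_0$ as the root.
\end{proof}

\begin{remark}
Theorem \ref{thm:neg} concerns the worst encoder of a given accuracy. A particular encoder may tolerate longer intervals.
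\end{remark}

\subsection{Distributed Triggering}

The agents now choose their triggering times independently. The following theorem is our main result.

\begin{theorem}\label{thm:switch}
Assume that the switching digraph has a uniformly joint spanning tree, and that \eqref{rule} holds with $\theta\le\ts$. Then, for any scalar $\eta$-encoders and any initial data, all $x_i(t)$ and $\hat x_i(t)$ in \eqref{system} converge exponentially to one common value. They never leave the convex hull of the points $x_j(0)\pm\sqrt\eta E^0_j$. If $\xi^\top L(t)=0$ for all $t$ and $\sum_i\xi_i=1$, the limit is $\xi^\top x(0)$.
\end{theorem}

\begin{proof}
(a) \emph{Nested intervals.} Each agent satisfies \eqref{agent} with
\begin{equation}\label{w}
w_i=\hat x_i+l_i^{-1}\sum_ja_{ij}(\hat x_j-\hat x_i),
\end{equation}
which is a convex combination of decoded values. For $t\in[t^i_k,t^i_{k+1})$, let $J_i(t)$ be the interval with center $x_i(t^i_k)$ and radius $E_i(t^i_k)/s$. It contains $\hat x_i(t)$. Lemma \ref{lem:convex}(b) and induction over the triggering times of all agents show that $J_i(t)$ and $x_i(t)$ stay in the convex hull of the $J_j(0)$.

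Let $h=\max_i1/l_i$, which exceeds every inter-event time. Let $H(t)$ be the convex hull of all $J_i(t')$ with $t'\in[t,t+h]$. An inter-event interval that ends after $t+h$ begins after $t$. So the same induction gives $J_i(t')\subset H(t)$ for $t'\ge t$, and $x_i(t')\in H(t)$ for $t'\ge t+h$. In particular, the intervals $H(t)$ are nested.

(b) \emph{Distance from the endpoints.} Fix $t$, and write $H(t)=[m,M]$ and $D=M-m$. For $t'\ge t$ put
\[
z_i(t')=\min J_i(t')-m\ge0,\qquad \bar z_i(t')=M-\max J_i(t')\ge0 .
\]
On an inter-event interval that begins after $t$, we have $r_k\le D/2$ and $\Delta\le\ts D$. By \eqref{step}, $2r_{k+1}\le(\eta+2s\ts)D$. Since $1-\eta-2s\ts=(1+\eta)\ts$,
\begin{equation}\label{split}
z_i(t')+\bar z_i(t')\ge\ts D\qquad\text{for }t'\ge t+2h .
\end{equation}

Let $T_k=t+2h+k(\tau+h)$ and $b_0=s^{(\tau+2h)\max_il_i/\ts}$. By \eqref{w}, $l_i(w_i-m)\ge\sum_ja_{ij}z_j$ after time $t$. Apply Lemma \ref{lem:convex}(c) repeatedly to $x_i-m$, starting from the last trigger of $v_i$ not later than $T_k$. As $v_i$ triggers during $(T_k+\tau,T_{k+1}]$, we obtain
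\[
z_i(t')\ge b_0z_i(T_k)\ \text{ on }[T_k,T_{k+1}],\qquad
z_i(T_{k+1})\ge(1-s)b_0\int_{T_k}^{T_k+\tau}\sum_ja_{ij}z_j .
\]
Put $b=\min\{b_0,(1-s)\delta b_0^2\}$. It follows that $z_i(T_{k+1})\ge bz_j(T_k)$ whenever $j=i$ or $\int_{T_k}^{T_k+\tau}a_{ij}\ge\delta$. By symmetry, the same holds for $\bar z$.

(c) \emph{Contraction.} We finish with the standard propagation argument for rooted graphs; compare \cite{Moreau,LFM}. Let
\[
\mathcal U_k=\{i:z_i(T_k)\ge b^k\ts D/2\},
\]
and define $\bar{\mathcal U}_k$ in the same way from $\bar z$. Both sets are nondecreasing in $k$, and by \eqref{split} together they contain all agents. One of them contains a root for the window $[T_k,T_k+\tau]$. That set gains an agent at the next step unless it is already full. Hence $\mathcal U_n$ or $\bar{\mathcal U}_n$ is full, say the former. Then $z_i\ge b^{n+1}\ts D/2$ on $[T_n,T_n+h]$ for every $i$, so
\[
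|H(T_n)|\le\big(1-b^{n+1}\ts/2\big)|H(t)| .
\]
Neither this factor nor $T_n-t$ depends on $t$. Thus $H(t)$ shrinks exponentially to a point. The last claim follows because $\xi^\top x$ is constant.
\end{proof}

For $\eta=1/4$ we have $\ts=1/3$. Together with Lemma \ref{lem:code}, this answers the question posed in the introduction.

\begin{corollary}\label{cor}
Let each agent use the encoder of Lemma \ref{lem:code} and trigger with period $1/(3l_i)$, after a first interval of any length up to this period. On every switching digraph with a uniformly joint spanning tree and in-degrees at most $l_i$, exact consensus is reached exponentially from all initial states. Agent $v_i$ generates at most $18l_it+C_i$ bits during $[0,t]$, where $C_i$ depends only on the initial data.
\end{corollary}

\begin{remark}
Stochastic switching is covered too. Let the weights be a stationary ergodic process with in-degrees at most $l_i$, and suppose that the mean weights define a digraph with a spanning tree. Take $\delta=1$. For large $\tau$, the $n$ windows used in step (c) all have spanning trees with positive probability. By the ergodic theorem, the starting times $t$ for which this happens have positive density almost surely. Since the intervals $H(t)$ are always nested, convergence is almost surely exponential.
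\end{remark}

\begin{remark}
Theorem \ref{thm:switch} applies to vector states if each coordinate has its own $\eta$-encoder. By Theorem \ref{thm:neg}(c), accuracy in the Euclidean norm is not enough.
\end{remark}

For a fixed graph the threshold is larger. For undirected graphs, synchronous periodic triggering and logarithmic quantizers, the value $\tf$ is implicit in the spectral condition of \cite{CBZ}.

\begin{theorem}\label{thm:fixed}
Assume that the digraph is fixed and has a spanning tree, and that \eqref{rule} holds with $\theta<\tf$. Then, for any scalar or Euclidean $\eta$-encoders and any initial data, all $x_i(t)$ and $\hat x_i(t)$ in \eqref{system} converge exponentially to $\sum_j\xi_jx_j(0)$.
\end{theorem}

\begin{proof}
Translate the states so that the conserved quantity $\sum_j\xi_jx_j$ is zero. Let $U_i=|x_i|^2+E_i^2$ and $U=\sum_iU_i$. The letter $C$ denotes constants depending only on $L$, the $l_i$, $\eta$ and $\theta$. Let $v$ be the vector with entries $|\hat x_i|^2$. By \eqref{w} and convexity,
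\[
l_i\big(|w_i|^2-|\hat x_i|^2\big)\le-(Lv)_i .
\]
Summing \eqref{quad} with the weights $\xi_i$ therefore gives
\[
\sup_t\sum_{i\in\mathcal R}U_i(t)+\int_0^\infty\sum_{i\in\mathcal R}|(L\hat x)_i|^2\le CU(0).
\]
By \eqref{kernel} and Young's convolution inequality, every agent satisfies
\begin{equation}\label{E2}
\int_0^\infty E_i^2\le C\Big(U(0)+\int_0^\infty|(L\hat x)_i|^2\Big).
\end{equation}
The kernel of $L_{\mathcal R}$ consists of constants, and $|\sum_j\xi_j\hat x_j|\le\sum_j\xi_jE_j$. So $\sum_{\mathcal R}|\hat x_i|^2\le C\sum_{\mathcal R}(|(L\hat x)_i|^2+E_i^2)$, and the integral of the left side is at most $CU(0)$.

If $\mathcal F$ is not empty, let $\zeta^\top=\mathbf 1^\top L_{\mathcal F}^{-1}$, which has positive entries. Then
\[
-\sum_{i\in\mathcal F}\zeta_i(Lv)_i\le-\sum_{i\in\mathcal F}|\hat x_i|^2+C\sum_{i\in\mathcal R}|\hat x_i|^2 .
\]
Summing \eqref{quad} with the weights $\zeta_i$ bounds $\sup_t\sum_{\mathcal F}U_i$ and $\int_0^\infty\sum_{\mathcal F}|\hat x_i|^2$ by $CU(0)$. With \eqref{E2} and $|x_i|\le|\hat x_i|+E_i$, we conclude that
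\begin{equation}\label{datko}
\sup_{t\ge t'}U(t)+\int_{t'}^\infty U\le CU(t')
\end{equation}
for $t'=0$. Any $t'>0$ can serve as the initial time: declare it a triggering time of every agent, and take $E_i^0=E_i(t')/\eta$. So \eqref{datko} holds for all $t'$.

We conclude by Datko's argument \cite{Datko}. The function $F(t)=\int_t^\infty U$ satisfies $F\le-C\dot F$, so it decays exponentially, and $U(t)\le CF(t-1)$ for $t\ge1$.
\end{proof}

We now pass from consensus to nonlinear networks. Fix $p\in[1,\infty]$ and weights $\pi_i>0$. Let $\|x\|$ be the $\ell_p$ norm of $(\pi_ix_i)_i$, and let $\|x\|_l$ be that of $(l_i^{-1/p}\pi_ix_i)_i$. From now on, when these norms are used, the unit of time is chosen so that all $l_i\ge1$. The next lemma turns Lemma \ref{lem:convex} into a rate that does not depend on $n$ or $p$.

\begin{lemma}\label{lem:rate}
Let $c=1/500$. Suppose that each scalar triple $(x_i,\hat x_i,w_i)$ satisfies \eqref{agent}, with its own $\eta$-encoding and triggering times, $l_i\ge1$ and $\theta\le\ts$. Let $\beta:[0,\infty)\to(0,1]$ be smooth with $-c\beta\le\dot\beta\le0$, and let $b\ge0$ be continuous. Assume that
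\[
\|w\|\le(1-\beta)\|\hat x\|+c\beta\|x\|+\beta b\quad\text{almost everywhere}.
\]
Put $\phi(t)=\exp(2c\int_0^t\beta)$. Then
\[
\phi(t)\|x(t)\|_l\le3\big(\|x(0)\|_l+\|E^0\|_l+\|\beta^{1/p}\phi b\|_{L^p(0,t)}\big).
\]
\end{lemma}

\begin{proof}
Rescaling the coordinates, assume $\pi_i=1$. Fix $t$. For a scalar or vector signal $f$, let $[f]$ be the $L^p(0,t)$ norm of $\beta^{1/p}\|f\|$. Put $B=[\phi b]$, $e_0=\|E^0\|_l$, and
\[
X=\phi x,\qquad Y=\phi\hat x,\qquad W=\phi w,\qquad Z_i=|X_i|+\phi E_i .
\]
Then $|X_i|,|Y_i|\le Z_i\le|Y_i|+2\phi E_i$. Let $(\mathcal Kf)_i$ be the causal convolution of $|f_i|$ with $t'\mapsto l_ie^{1-(1-2c)l_it'}$. This kernel has integral less than $3$, and $\beta$ is nonincreasing, so $[\mathcal Kf]\le3[f]$.

(a) \emph{An encoding of $X$.} Let $\tilde E_i$ be the budget \eqref{budget} of $X_i$, started from $E_i^0$. At each trigger of $v_i$, let $\tilde Y_i$ be the point of $[X_i-\tilde E_i,X_i+\tilde E_i]$ nearest to $Y_i$, and hold it until the next trigger. Then $\tilde Y_i$ is an $\eta$-encoding of $X_i$. With $Q=Y-\tilde Y$,
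\[
\dot X_i=l_i(\tilde W_i-\tilde Y_i),\qquad \tilde W_i=W_i-Q_i+2c\beta X_i/l_i .
\]
The difference $\phi E_i-\tilde E_i$ starts at zero, is multiplied by $\eta$ at triggers, and has derivative at most $2c\beta Z_i$ between them. Its positive part bounds $|Q_i|$ at triggers, and $|\dot Q_i|\le2c\beta Z_i$ between them. Thus, with $\nu_i$ counting the triggers of $v_i$,
\[
|Q_i(t')|\le2c\int_0^{t'}\eta^{\nu_i(t'',t')}\beta(t'')Z_i(t'')\,dt''\le2c\beta(t')(\mathcal KZ)_i(t').
\]
The last step uses \eqref{kernel}, $\beta(t'')\le\beta(t')e^{c(t'-t'')}$ and $l_i\ge1$. It follows that $[Y]\le[\tilde Y]+6c[Z]$ and
\begin{equation}\label{G}
\|\tilde W\|\le(1-\beta)\|\tilde Y\|+\beta G,\qquad G=4c\|\mathcal KZ\|+3c\|Z\|+\phi b .
\end{equation}

(b) \emph{The size of $G$.} By \eqref{kernel} and $\dot\phi\le2c\phi$, we have $[\phi E]\le3(e_0+[W]+[Y])$. Also $[W]\le[Y]+c[Z]+B$. Hence
\[
[Z]\le[Y]+2[\phi E]\le13[\tilde Y]+84c[Z]+6(e_0+B).
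\]
So $[Z]\le16[\tilde Y]+8(e_0+B)$, and
\begin{equation}\label{Gbound}
[G]\le15c[Z]+B\le\tfrac12[\tilde Y]+\tfrac14e_0+\tfrac54B .
\end{equation}

(c) \emph{Dissipation.} Let $V=\|x(0)\|_l+e_0$. We claim that
\begin{equation}\label{claim}
\max\{\|X(t)\|_l,[\tilde Y]\}\le V+[G].
\end{equation}
If $p<\infty$, apply \eqref{convexsum} to $(X_i,\tilde Y_i,\tilde W_i)$ with $\psi=|\cdot|^p$, divide by $l_i$, and sum over $i$. By \eqref{G}, $\|\tilde W\|^p\le(1-\beta)\|\tilde Y\|^p+\beta G^p$. We get $\|X(t)\|_l^p+[\tilde Y]^p\le V^p+[G]^p$, which implies \eqref{claim}.

If $p=\infty$, Lemma \ref{lem:convex}(b) bounds $\|X(t)\|$ and $[\tilde Y]$ by $\max\{V,[\tilde W]\}$. If $[\tilde Y]>\max\{V,[G]\}$, then \eqref{G} and $\beta\ge\beta(t)>0$ would give $[\tilde W]<[\tilde Y]$, a contradiction. So $[\tilde Y]$, and hence $[\tilde W]$, is at most $\max\{V,[G]\}$, and \eqref{claim} follows.

By \eqref{Gbound} and \eqref{claim}, $V+[G]\le2V+\frac12e_0+\frac52B$, which proves the lemma.
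\end{proof}

\begin{theorem}\label{thm:contr}
Let $T(t,y)\in\R^n$ be measurable in $t$ and satisfy $\|T(t,y)-x^*\|\le\kappa\|y-x^*\|$ for all $t,y$, where $0\le\kappa<1$. Consider
\[
\dot x_i=l_i\big(T_i(t,\hat x)-\hat x_i\big),\qquad l_i\ge1,
\]
with scalar $\eta$-encoders and rule \eqref{rule} with $\theta\le\ts$. Then
\[
\|x(t)-x^*\|_l\le3e^{-(1-\kappa)t/250}\big(\|x(0)-x^*\|_l+\|E^0\|_l\big).
\]
For $p=\infty$, no larger $\theta$ guarantees bounded trajectories for all such systems.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:rate} to $x-x^*$ with $\beta=1-\kappa$ and $b=0$. For the last claim, take $T(t,y)=\kappa(I-L(t))y$, with the network, encoder and triggering times of Theorem \ref{thm:neg}(b). This map contracts the maximum norm by the factor $\kappa$. The cycle map still has spectral radius above $1$ when $\kappa$ is close to $1$.
\end{proof}

\begin{remark}
With continuous exact communication and $\min_il_i=1$, the worst-case exponent is $1-\kappa$, as $T(t,y)=\kappa y$ shows. So only an absolute constant is lost, which we have not optimized. The encoders and the triggering rule do not use $\kappa$, $p$, $\pi$ or $n$. The bit rate $18l_i$ applies here as well, since the trajectory is bounded.
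\end{remark}

\section{Self-Triggered Control with Quantized Sensing}\label{sec4}

In this section the agents exchange no messages. At its own triggering times, agent $v_i$ measures its ideal input $\rho_i$, which reaches the actuator through an $\eta$-encoder:
\begin{equation}\label{sense}
\dot x_i(t)=\hat\rho_i(t).
\end{equation}
For consensus on a fixed digraph, $\rho_i=\sum_ja_{ij}(x_j-x_i)$. Note that we encode this sum, whereas \cite{YWJ} quantizes each term. More generally, $v_i$ measures $x_i$ and $T_i(x)$ for a map $T$ with $\|T(x)-T(y)\|\le\|x-y\|$, and the goal is a small residual $\|x-T(x)\|$.

\subsection{Centralized Triggering}

For consensus, $\rho=-Lx$ satisfies $\dot\rho=-L\hat\rho$, which is \eqref{system}. The antisymmetric solution in Theorem \ref{thm:neg}(a) is of this form, so $\theta<\tf$ is again necessary. For general maps, a standard chain argument limits the speed; see \cite{PR} for exact lower bounds in Hilbert space.

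\begin{theorem}\label{thm:lower}
Let all agents start at $0$ and trigger with the same period $h$. Let the input of $v_i$ be any deterministic function of time and of its past samples of $x_i$ and $T_i(x)$. For every $p$ and $t>0$, with $n=\lceil t/h\rceil+1$, there is an $\ell_p$-nonexpansive $T$ with a unique fixed point $x^*\ne0$ such that $\|x(t)-T(x(t))\|_p\ge\|x^*\|_p/n$.
\end{theorem}

\begin{proof}
Let $T^\pm(x)=(\pm1,x_1,\dots,x_{n-1})$, with fixed points $\pm\mathbf1$. By induction on $i$, the trajectory of $v_i$ on $[0,(i-1)h]$ is the same for both maps. So $x_n(t)$ is the same, and $|x_n(t)\mp1|\ge1$ for one sign. For that sign the residual has $\ell_1$ norm at least $1$. Its $\ell_p$ norm is therefore at least $n^{1/p-1}=\|x^*\|_p/n$.
\end{proof}

\subsection{Distributed Triggering}

Both limits are attained with independent triggering times, the second up to a constant depending on $\eta$. Part (b) below uses Halpern's anchor \cite{Halpern}. It requires the agents to agree on the origin and the unit of time.

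\begin{theorem}\label{thm:sense}
Consider \eqref{sense} with scalar $\eta$-encoders and rule \eqref{rule}.

(a) Let $\rho=-Lx$, where the digraph is fixed, has a spanning tree, and has in-degrees at most $l_i$. If $\theta<\tf$, exact consensus is reached exponentially.

(b) Let $T$ be nonexpansive in a weighted $\ell_p$ norm, $1\le p\le\infty$, with a fixed point $x^*$. Let $l_i\ge1$, $\theta\le\ts$, $\beta(t)=1/(1+t/500)$, and
\[
\rho_i=l_i\big(\beta x_i(0)+(1-\beta)T_i(x)-x_i\big).
\]
Then, for all $t\ge0$,
\[
\|x(t)-T(x(t))\|\le\frac{14\|x(0)-x^*\|+6\|E^0\|_l}{1+t/500}.
\]
\end{theorem}

\begin{proof}
(a) Apply Theorem \ref{thm:fixed} to $\dot\rho=-L\hat\rho$. Since $\xi^\top\rho(0)=0$, both $\rho$ and $\dot x=\hat\rho$ decay exponentially. So $x$ converges exponentially to a point in the kernel of $L$.

(b) Let $c=1/500$ and $R=\|x(0)-x^*\|$, and put $g(t)=\beta x(0)+(1-\beta)T(x(t))$. Since $l_i\ge1$, we have $\|g-x\|\le\|\rho\|_l\le\|\rho\|$. Also
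\[
\|x-x^*\|\le\|g-x\|+\beta R+(1-\beta)\|x-x^*\| .
\]
Therefore
\begin{equation}\label{far}
\|T(x)-x(0)\|\le R+\|x-x^*\|\le2R+\|\rho\|_l/\beta .
\end{equation}

The signal $g$ is locally Lipschitz, and $\dot\rho_i=l_i(w_i-\hat\rho_i)$ with $w=\dot g$. So $\rho_i$ satisfies \eqref{agent}. Nonexpansiveness gives $\|\frac{d}{dt}T(x)\|\le\|\hat\rho\|$ almost everywhere. With $\dot\beta=-c\beta^2$ and \eqref{far}, this yields
\[
\|w\|\le(1-\beta)\|\hat\rho\|+c\beta\|\rho\|+2cR\beta^2 .
\]
Apply Lemma \ref{lem:rate} to $\rho$ with $b=2cR\beta$. Here $\rho(0)=0$ and $\phi=\beta^{-2}$. For $p<\infty$,
\[
\|\beta^{1/p}\phi b\|_{L^p(0,t)}=2cR\Big(\int_0^t(1+ct')^{p-1}dt'\Big)^{1/p}\le\frac{2R}{\beta(t)},
\]
and the final bound also holds for $p=\infty$. Hence $\|\rho\|_l\le3\beta(2R+\|E^0\|_l)$. Finally, $x-T(x)=x-g+\beta(x(0)-T(x))$, so by \eqref{far} the residual is at most $2\|\rho\|_l+2\beta R$.
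\end{proof}

\begin{remark}
In (b), $E^0=0$ for an encoder \eqref{diff} started at $\hat\rho(0^-)=0$. In both parts $\rho$ is bounded, so the bit count of Lemma \ref{lem:code} applies when that encoder is used. The limit in (a) need not be $\xi^\top x(0)$.
\end{remark}

\section{EXAMPLES}\label{sec5}

Consider the seven-agent network of \cite{YWJ}. Its in-degrees are $9,8,10,14,6,7,9$, and its roots $v_5,v_6,v_7$ have the Laplacian block
\[
L_{\mathcal R}=\begin{pmatrix}6&-6&0\\0&7&-7\\-5&-4&9\end{pmatrix}.
\]
Let $l_i$ be the in-degree, and use the encoder and periods of Corollary \ref{cor}. The long-run rates are at most $162,144,180,252,108,126,162$ bits per unit time. All states converge exponentially to
\[
\big(35x_5(0)+54x_6(0)+42x_7(0)\big)/131 .
\]
On this fixed graph, Theorem \ref{thm:fixed} allows any periods below $3/(5l_i)$. The periods $1/(3l_i)$ keep working if agents are added and the links switch, as long as the in-degree bounds and a uniformly joint spanning tree are retained.

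Theorem \ref{thm:contr} covers the PageRank map with $p=1$ and discounted Bellman operators with $p=\infty$. For $p=2$, consider a convex game with an equilibrium, whose vector $F$ of individual cost gradients satisfies $\langle F(x)-F(y),x-y\rangle\ge\mu\|F(x)-F(y)\|_2^2$ for some $\mu>0$. Then $T=I-2\mu F$ is nonexpansive. By Theorem \ref{thm:sense}(b), players who sample their own gradients at unrelated times achieve $\|F(x(t))\|_2=O(1/t)$, with no explicit dependence on the number of players.

\section{CONCLUSIONS}\label{sec6}

We have determined how long an agent may wait between triggers, given only a bound on its in-degree and the relative accuracy $\eta$ of its encoder. The sharp constants are $(1-\eta)/(1+\eta)$ for fixed digraphs with a spanning tree and, for scalar states, $(1-\sqrt\eta)/(1+\sqrt\eta)$ for switching digraphs with a uniformly joint spanning tree. Exact consensus therefore needs no global tuning and only a finite average bit rate. The second constant also suffices for $\ell_p$-contracting networks, and for anchored sensing of $\ell_p$-nonexpansive maps. Message loss, delays and bounds on the length of individual messages remain to be studied.

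\end{document}
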